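# The Communication Complexity of Kernel Fairness in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-regularized fair federated learning measures the dependence between predictions and sensitive attributes with the Kernel Hilbert-Schmidt Independence Criterion (KHSIC), which couples every pair of records across clients. We determine how much the clients must communicate to evaluate it. Our upper and lower bounds match, up to one logarithmic factor, for **every pair of kernels, every number of clients and every accuracy**. The same result holds for every bounded pairwise statistic, positive definite or not.

The answer depends on a single sequence $\Delta_k$, the error of the best rank-$k$ approximation of the statistic's matrix under the worst product distribution. With $m$ clients and messages of size $k$, the optimal error is $\Delta_k/\sqrt{mk}$ in one round and $\Delta_k/(mk)$ in two. Further rounds do not help. For arbitrary bounded kernels, accuracy $\varepsilon$ therefore takes $O(1+(m\varepsilon)^{-2/3})$ words per client, against order $\varepsilon^{-4}$ for the random-feature estimator of `KFFL`. The two-party case gives matching bounds for every function in the distributed estimation problem of Gopalan et al. (2025).

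## 1 Introduction

A model that is fair on each client's data can be unfair on the pooled population, so **group fairness** in federated learning requires communication (Ezzeldin et al., 2023). The cost is small when the fairness measure is an average over records. Measures that compare whole distributions of predictions are often averages over *pairs* of records, and the two records of a pair usually belong to different clients.

The KHSIC (Gretton et al., 2005; Pérez-Suay et al., 2017) is the leading example. The `KFFL` method of Arif et al. (2025) federates it by drawing $D$ random features for each kernel and exchanging $D\times D$ matrices. With independent frequencies, the mean squared error of this estimator is in general of order $1/D$, so accuracy $\varepsilon$ costs order $\varepsilon^{-4}$ numbers per client. Matching the $n^{-1/2}$ sampling error of $n$ records would take messages as large as the kernel matrices themselves.

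Better protocols are known for pairwise averages between two parties. Gopalan et al. (2025) showed that a debiasing round makes the cost linear in $1/\varepsilon$, and that this is optimal for the hardest functions. They also obtained the optimal exponent $2/3$ for Equality and Greater-Than. To our knowledge, no result gives the cost of an *arbitrary given* statistic or says how many rounds it needs. Appendix A.1 discusses related work.

This paper answers both questions. Its contributions are the following.

- **All pairwise statistics.** Theorem 1 determines the one-round and the unrestricted communication complexity of every bounded pairwise statistic, for any number of clients. Two rounds are always optimal, up to the length of a word.
- **The KHSIC.** Theorem 2 proves the same for the KHSIC, which is quartic in the data distribution. Corollary 2 expresses the answer through the Kolmogorov widths of the kernel.
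- **An optimal protocol.** `FedQuad` attains the bounds. For shift-invariant kernels, a polynomial-time variant attains the optimal worst-case rate by correcting random features with one extra number per client.

## 2 Preliminaries

A record is a pair $z=(y,s)$ of a prediction and a sensitive attribute. Records are stored at finite precision, so they lie in a set $\mathcal Z=\mathcal Y\times\mathcal S$ of size $N$. There are $m\ge2$ clients of equal weight. Client $i$ holds an arbitrary probability vector $P_i$ on $\mathcal Z$, and the pooled distribution is $P=\frac1m\sum_iP_i$.

For a matrix $F$ and signed measures $u,v$, write $F(u,v)=\sum_{z,z'}u(z)F(z,z')v(z')$. A point $z$ is identified with its point mass $\delta_z$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Pairwise Measures of Group Fairness

A **pairwise statistic** is a function $V_F(P)=F(P,P)$, where $F:\mathcal Z\times\mathcal Z\to[-1,1]$ is symmetric. Once the group proportions are known, examples include the squared maximum mean discrepancy between two groups, their energy distance, and the cross-group AUC (Kallus & Zhou, 2019).

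### 2.2 The Kernel Hilbert-Schmidt Independence Criterion

Let $\kappa_{\mathcal F}$ and $\kappa_{\mathcal G}$ be positive semidefinite kernels on $\mathcal Y$ and $\mathcal S$. We also view them as kernels on $\mathcal Z$, and put $\kappa=\kappa_{\mathcal F}\kappa_{\mathcal G}$. With $P_y,P_s$ the marginals of $P$, the KHSIC is

$$
\begin{aligned}
\psi(P)&=\kappa(P-P_y\otimes P_s,\;P-P_y\otimes P_s)\\
&=\kappa(P,P)-2T(P,P,P)+\kappa_{\mathcal F}(P,P)\,\kappa_{\mathcal G}(P,P),
\end{aligned}\tag{1}
$$

where $T(u,v,w)=\sum_z u(z)\,\kappa_{\mathcal F}(z,v)\,\kappa_{\mathcal G}(z,w)$. On $n$ records, this is the regularizer of Arif et al. (2025) times $(n-1)^2/n^2$.

Translating either feature map leaves $\psi$ unchanged, and scaling a kernel only scales $\psi$. Unless stated otherwise, we therefore take the kernels to be **normalized**: there are anchors $y_0,s_0$ with $\kappa_{\mathcal F}(y_0,\cdot)=0$ and $\kappa_{\mathcal G}(s_0,\cdot)=0$, and the largest diagonal entry of each kernel is $1$. This excludes only constant kernels, for which $\psi\equiv0$.

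### 2.3 The Communication Model

In each round, the server broadcasts a message and every client replies. The length of each reply is determined by the preceding transcript. Shared randomness is allowed, and computation and broadcasts are free. After the last round, the server outputs an estimate.

A protocol has **accuracy** $\varepsilon$ if its root mean squared (RMS) error is at most $\varepsilon$ on every input. Let $B_r(V,\varepsilon)$ be the least positive integer $B$ such that some $r$-round protocol estimates $V$ with accuracy $\varepsilon$ while each client sends at most $B$ bits in total. We write $B_\infty$ when the number of rounds is unrestricted. A **word** is $O(\log(N/\varepsilon))$ bits.

Requiring error at most $\varepsilon$ with probability $2/3$ instead changes these quantities by at most a factor $O(\log(1/\varepsilon))$ and a constant factor in $\varepsilon$. This follows from Chebyshev's inequality and from taking medians.

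## 3 Pairwise Statistics in the Federated Setting

**Definition 1** (Rank-$k$ residual). For a real matrix $F$, let

$$
\Delta_k(F)=\max_{p,q}\ \min_{\operatorname{rank}G\le k}\Big(\sum_{x,y}p(x)q(y)\big(F(x,y)-G(x,y)\big)^2\Big)^{1/2},
$$

where $p$ and $q$ range over probability vectors on the rows and the columns. Define

$$
k_1(F,\varepsilon)=\min\Big\{k\ge1:\frac{\Delta_k(F)}{\sqrt{mk}}\le\varepsilon\Big\},\qquad
k_2(F,\varepsilon)=\min\Big\{k\ge1:\frac{\Delta_k(F)}{mk}\le\varepsilon\Big\}.
$$

The inner minimum equals $(\sum_{j>k}\tau_j^2)^{1/2}$, where $\tau_1\ge\tau_2\ge\cdots$ are the singular values of $\operatorname{diag}(\sqrt p)\,F\operatorname{diag}(\sqrt q)$. The sequence $\Delta_k$ is nonincreasing and is bounded by $\max|F|$.

**Theorem 1.** *For every symmetric $F:\mathcal Z\times\mathcal Z\to[-1,1]$, every $m\ge2$ and every $\varepsilon\in(0,1/2)$,*

$$
c\,k_1(F,\varepsilon)\le B_1(V_F,\varepsilon)\le C\,k_1(F,\varepsilon)\log(N/\varepsilon),
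$$

$$
c\,k_2(F,\varepsilon)\le B_\infty(V_F,\varepsilon)\le B_2(V_F,\varepsilon)\le C\,k_2(F,\varepsilon)\log(N/\varepsilon).
$$

The theorem assumes no smoothness, positivity or regular spectral decay. Its upper bounds use only private randomness. The same proof covers the problem studied by Gopalan et al. (2025).

**Corollary 1.** *Let $f:\mathcal X\times\mathcal X'\to[-1,1]$. Suppose that one party holds a distribution $p$ on $\mathcal X$ and another holds a distribution $q$ on $\mathcal X'$. Let $k$ be the least positive integer with $\Delta_k(f)\le k\varepsilon$. The communication needed to announce $f(p,q)$ with accuracy $\varepsilon\in(0,1/2)$ lies between $ck$ and $Ck\log(|\mathcal X||\mathcal X'|/\varepsilon)$ bits.*

The dependence on the domain size cannot be removed in general. For constant $\varepsilon$ we have $k=O(1)$, yet inner product modulo two needs $\Omega(\log|\mathcal X|)$ bits even on point masses (Chor & Goldreich, 1988).

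Two lemmas connect $\Delta_k$ to communication, and both apply to rectangular matrices. The first says that a small residual gives every distribution a short summary that is accurate for all rows. A client can build this summary without knowing anything about the other clients.

**Lemma 1** (Sparse summaries). *Let $q$ be a probability vector on the columns of $F$, and let $k\ge1$. There is a random probability vector $Q$, supported on at most $4k+1$ columns, such that $\mathbb EQ=q$ and*

$$
\mathbb E\,F(x,Q-q)^2\le\Delta_k(F)^2/k\qquad\text{for every row }x.
$$

The second says that a large residual is always visible in a small submatrix, however widely $p$ and $q$ are spread.

**Lemma 2** (Hard submatrices). *Let $h\ge2$ be even, and suppose that $\Delta_h(F)>0$. Then $F$ has an $h\times h$ submatrix whose $(h/2+1)$-th largest singular value is at least $\sqrt h\,\Delta_h(F)/(2e)$.*

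The proofs are in Appendices A.2–A.5.

## 4 Communication-Optimal Evaluation of the KHSIC

The term $T$ in (1) couples three clients at a time, so Theorem 1 does not apply to it directly. The KHSIC nevertheless has the same complexity as the pairwise statistic of its product kernel.

**Theorem 2.** *For all normalized kernels $\kappa_{\mathcal F},\kappa_{\mathcal G}$, every $m\ge2$ and every $\varepsilon\in(0,1/2)$,*

$$
c\,k_1(\kappa,\varepsilon)\le B_1(\psi,\varepsilon)\le C\,k_1(\kappa,\varepsilon)\log(N/\varepsilon),
$$

$$
c\,k_2(\kappa,\varepsilon)\le B_\infty(\psi,\varepsilon)\le B_2(\psi,\varepsilon)\le C\,k_2(\kappa,\varepsilon)\log(N/\varepsilon).
$$

For kernels, the residual reduces to a classical quantity. Let $\phi$ be the feature map of $\kappa$. Its **Kolmogorov width** is

$$
\rho_k=\min_{\dim L\le k}\ \max_z\ \operatorname{dist}(\phi(z),L),
$$

where $L$ ranges over subspaces of the feature space.

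**Lemma 3.** *For every positive semidefinite $\kappa$ and all $j\ge0$ and $k\ge1$,*

$$
\Delta_{j+k}(\kappa)\le\frac{\rho_j^2}{2\sqrt k},\qquad \Delta_k(\kappa)\ge\frac{\rho_{4k}^2}{8\sqrt k}.
$$

**Corollary 2.** *Up to a factor of $8$,*

$$
k_1(\kappa,\varepsilon)=\min\Big\{k\ge1:\frac{\rho_k^2}{k\sqrt m}\le\varepsilon\Big\},\qquad
k_2(\kappa,\varepsilon)=\min\Big\{k\ge1:\frac{\rho_k^2}{mk^{3/2}}\le\varepsilon\Big\}.
$$

*In particular, two rounds and $O(1+(m\varepsilon)^{-2/3})$ words per client suffice for the KHSIC with any normalized kernels.*

Projecting onto the best $k$ features approximates the kernel with uniform error $\rho_k^2$. With messages of the same order, an optimal protocol is more accurate by the factor $mk^{3/2}$, whatever the kernel.

## 5 The `FedQuad` Algorithm

Algorithm 1 combines the debiasing identity of Gopalan et al. (2025) with the summaries of Lemma 1.

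---

**Algorithm 1** `FedQuad` for a pairwise statistic $V_F$

1. **Round 1.** Client $i$ draws $k$ independent records from $P_i$, with empirical distribution $A_i$. Independently, it draws a summary $Q_i$ of $P_i$ as in Lemma 1. It sends both.
2. The server broadcasts $A=\frac1m\sum_iA_i$ and $Q=\frac1m\sum_iQ_i$.
3. **Round 2.** Client $i$ returns the number $t_i=F(P_i,Q)+F(A,P_i)$.
4. The server outputs $\widehat V_F=\frac1m\sum_it_i-F(A,Q)$.

---

Its error is

$$
V_F(P)-\widehat V_F=F(P-A,\,P-Q),\tag{2}
$$

so the errors of the two summaries multiply. Appendix A.4 gives the one-round version and the extension to the KHSIC.

Lemma 1 is proved by a minimax argument. For shift-invariant kernels, random features (Rahimi & Recht, 2007) give an explicit alternative that attains the worst-case rate of Corollary 2.

**Proposition 1.** *Let $\kappa_{\mathcal F},\kappa_{\mathcal G}$ be continuous shift-invariant kernels with unit diagonal, used without anchoring. There is a two-round unbiased estimator of $\psi(P)$ with RMS error at most $C/(mk\sqrt D)$. Each client sends $k$ records and $O(D)$ numbers. Given samples from the two spectral measures, all computation takes polynomial time.*

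Taking $D=k$ gives error $O(1/(mk^{3/2}))$.

The summaries also supply the stochastic gradient that `KFFL` needs in training. The marginal $P_s$ does not change with the model, so it can be shared once. Let $\tilde\kappa_{\mathcal G}$ be $\kappa_{\mathcal G}$ centered under $P_s$, and put $F'(z,z')=\partial_y\kappa_{\mathcal F}(y,y')\,\tilde\kappa_{\mathcal G}(s,s')$.

**Corollary 3.** *Suppose that $\kappa_{\mathcal F}$ is differentiable and that the scalar predictions $f(x;\omega)$ satisfy $\|\nabla_\omega f\|\le L$. After one exchange of summaries with $O(k)$ weighted records each, the clients can compute local vectors whose average $g$ satisfies*

$$
\mathbb Eg=\nabla_\omega\psi,\qquad \mathbb E\|g-\nabla_\omega\psi\|^2\le 4L^2\Delta_k(F')^2/(mk).
$$

*If $\kappa_{\mathcal F}$ is Gaussian with a fixed bandwidth, this variance is $O(L^2/(mk^2))$.*

## 6 Communication Costs of Standard Fairness Measures

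Table 1 evaluates the theorems for a binary sensitive attribute. Each entry is both an upper bound in words and a lower bound in bits, up to constants. Entries below $1$ should be read as $1$. Appendix A.8 derives the residuals.

**Table 1:** Optimal message size per client for accuracy $\varepsilon$.

| Statistic | $\Delta_k$ | One round | Two or more rounds |
|---|---|---|---|
| Hardest bounded pairwise statistic | $1$ | $(m\varepsilon^2)^{-1}$ | $(m\varepsilon)^{-1}$ |
| KHSIC, Gaussian kernel on a wide range | $k^{-1/2}$ | $(\sqrt m\,\varepsilon)^{-1}$ | $(m\varepsilon)^{-2/3}$ |
| Cross-group AUC numerator | $k^{-1/2}$ | $(\sqrt m\,\varepsilon)^{-1}$ | $(m\varepsilon)^{-2/3}$ |
| KHSIC, Laplace kernel on $[0,1]$ | $k^{-3/2}$ | $(\sqrt m\,\varepsilon)^{-1/2}$ | $(m\varepsilon)^{-2/5}$ |
| KHSIC, Matérn-$\nu$ kernel on $[0,1]^d$, with $\nu,d$ fixed | $k^{-1/2-2\nu/d}$ | $(\sqrt m\,\varepsilon)^{-d/(d+2\nu)}$ | $(m\varepsilon)^{-2d/(3d+4\nu)}$ |

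A range is wide if it spans $Ck$ bandwidths, where $k$ is the entry in the table. The second row shows that the exponent $2/3$ in Corollary 2 cannot be improved.

## 7 Conclusions

The communication needed to evaluate a pairwise fairness measure, or the KHSIC, is determined by low-rank approximation under product distributions. A second round improves the optimal error by a factor $\sqrt{mk}$, and later rounds add nothing beyond the length of a word. Two exchanges, as used by `KFFL` for its fairness term, are therefore enough to evaluate the KHSIC optimally, with messages much smaller than $D\times D$ matrices.

**Limitations and Future Work**

The upper and lower bounds differ by $\log(N/\varepsilon)$, which matters when records are high-dimensional. The model charges for uploads only, and the broadcast in Algorithm 1 is as long as all first-round uploads together.

The protocols reveal some pairs $(y,s)$ and provide no privacy guarantee. The lower bounds also apply to private protocols, but need not be tight for them.

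The optimality results concern additive error for one evaluation on worst-case data. We do not claim that Corollary 3 is optimal, and we do not determine the cost of a whole training run.

## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- H. Arif, K. Murugesan, P.-Y. Chen, A. Gittens. Group fair federated learning via stochastic kernel regularization. *TMLR*, 2025.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
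- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- R. Dwivedi, L. Mackey. Kernel thinning. *COLT*, 2021.
- Y. Ezzeldin, S. Yan, C. He, E. Ferrara, S. Avestimehr. FairFed: enabling group fairness in federated learning. *AAAI*, 2023.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv preprint, 2025.
- S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.
- A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
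- S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. *SODA*, 2008.
- N. Kallus, A. Zhou. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. *NeurIPS*, 2019.
- A. Pérez-Suay et al. Fair kernel learning. *ECML PKDD*, 2017.
- J. Phillips, W. M. Tai. The GaussianSketch for almost relative error kernel distance. *RANDOM*, 2020.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- Q. Sinh, J. Ramon. Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986, 2026.
- T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theor. Comput. Sci.*, 2012.
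- J. Vybíral. Widths of embeddings in function spaces. *J. Complexity*, 2008.
- N. Zamarashkin, A. Osinsky. On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm. *Doklady Math.*, 2018.

# A Appendix

## A.1 Related Works

The closest work is Gopalan et al. (2025). The two-party problem and the debiasing step (2) are theirs, as is the use of singular values to prove lower bounds for it. Lemmas 1 and 2 add a single quantity that controls both directions for every matrix. Theorems 1 and 2 also give the dependence on the number of clients and cover the KHSIC.

The rounding walk in Lemma 1 follows the cube method (Deville & Tillé, 2004) and the sub-isotropic rounding of Bansal (2019). Related summaries for positive definite kernels are given by Dwivedi & Mackey (2021) and Hayakawa et al. (2022). Lemma 2 uses the determinant identities behind volume sampling (Deshpande et al., 2006; Zamarashkin & Osinsky, 2018). Lemma 3 uses the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001).

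The posterior-variance argument in Appendix A.5 is a multiparty, mean-square relative of the Gap-Hamming lower bound (Chakrabarti & Regev, 2012). It is closest in spirit to Vidick (2012) and Hadar et al. (2019).

Indyk & McGregor (2008) introduced product sketches for dependence. Ahle et al. (2020) and Phillips & Tai (2020) sketch kernel quantities with almost relative error, a different guarantee that is preferable when the statistic is very small. Bell et al. (2020) and Sinh & Ramon (2026) study federated U-statistics under privacy constraints.

## A.2 Proof of Lemma 1

We first achieve the bound on average over a fixed row distribution $p$, and then apply the minimax theorem.

Write $F=G+R$, where $\operatorname{rank}G\le k$ and $\sum_yq(y)\|R_y\|^2\le\Delta_k(F)^2$. Here $R_y$ is column $y$ of $R$, and $\|\cdot\|$ is the norm of $L^2(p)$.

**Choosing a direction.** Start from $w=w^0=2kq$, and call $y$ *active* if $0<w_y<1$. Suppose that the active set $J$ has size $a\ge2k+2$. The vectors $v$ supported on $J$ with $Gv=0$ and $\sum_yv_y=0$ form a subspace $L$ of dimension at least $a-k-1\ge a/2$. We claim that some nonzero $v\in L$ satisfies

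$$
\|Rv\|^2\le2\sum_yv_y^2\|R_y\|^2.\tag{3}
$$

For $\eta>0$, give $\mathbb R^J$ the inner product with coordinate weights $\|R_y\|^2+\eta$. Relative to it, the positive semidefinite form $v\mapsto\|Rv\|^2$ has trace at most $a$. Its restriction to $L$ also has trace at most $a$, and so has an eigenvalue at most $2$. Normalize a corresponding eigenvector in the Euclidean norm and let $\eta\to0$ along a convergent subsequence. This gives (3).

**The walk.** Let $t_+,t_->0$ be the largest steps for which $w+t_+v$ and $w-t_-v$ keep the active coordinates in $[0,1]$. Move to one of these two points, with probabilities that give the increment mean zero. At least one coordinate becomes inactive, and inactive coordinates never change. Repeat until at most $2k+1$ coordinates are active, and call the result $w^*$.

The coordinates of $w^*$ are nonnegative and sum to $2k$, so at most $2k$ of them are at least $1$. Hence $Q=w^*/(2k)$ is a probability vector with at most $4k+1$ nonzero entries, and $\mathbb EQ=q$.

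Martingale increments are orthogonal, so summing (3) over the steps gives

$$
\mathbb E\|R(w^*-w^0)\|^2\le2\sum_y\|R_y\|^2\operatorname{Var}(w^*_y)\le2\sum_y\|R_y\|^2w_y^0\le4k\,\Delta_k(F)^2.
$$

The second inequality holds because each coordinate either never moves or ends in $[0,1]$ with mean $w^0_y$. Since $G(w^*-w^0)=0$, we conclude that

$$
\sum_xp(x)\,\mathbb E\,F(x,Q-q)^2\le\Delta_k(F)^2/k.\tag{4}
$$

**Removing $p$.** Consider all laws with mean $q$ on the compact set of $(4k+1)$-sparse probability vectors. They form a convex, weakly compact set. The left side of (4) is continuous and bilinear in $p$ and the law. By the minimax theorem, one law satisfies (4) for every $p$. Taking $p$ to be a point mass proves the lemma. $\square$

## A.3 Proof of Lemma 2

Let $p,q$ attain $\Delta=\Delta_h(F)$. On their supports, write $F(x,y)=\sum_j\tau_jf_j(x)g_j(y)$, with $(f_j)$ orthonormal in $L^2(p)$ and $(g_j)$ orthonormal in $L^2(q)$. Then $\sum_{j>h}\tau_j^2=\Delta^2$.

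Let $S_t$ be the $t$-th elementary symmetric polynomial in the $\tau_j^2$. For $1\le t\le h$,

$$
tS_t=\sum_{|I|=t-1}\Big(\prod_{j\in I}\tau_j^2\Big)\sum_{j\notin I}\tau_j^2\ \ge\ S_{t-1}\Delta^2.\tag{5}
$$

Draw $x_1,\dots,x_h\sim p$ and $y_1,\dots,y_h\sim q$ independently, and let $M=[F(x_a,y_b)]$. By the Cauchy–Binet formula, any $t\times t$ minor of $M$ equals

$$
\sum_{|I|=t}\Big(\prod_{j\in I}\tau_j\Big)\det[f_j(x_a)]_{j\in I,\,a}\ \det[g_j(y_b)]_{j\in I,\,b},
$$

where $a$ and $b$ run over the rows and columns of the minor. By orthonormality, the determinants $\det[f_j(x_a)]$ for different sets $I$ are orthogonal and have second moment $t!$. The same holds for $g$. The minor therefore has second moment $(t!)^2S_t$.

Let $D_t$ be the sum of the squares of all $t\times t$ minors of $M$, and put $l=h/2$. We have shown that $\mathbb ED_t=\big(h!/(h-t)!\big)^2S_t$. Using (5) and $l!\ge(l/e)^l$,

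$$
\frac{\mathbb ED_{h-l}}{\mathbb ED_h}=\frac{S_{h-l}}{(l!)^2S_h}\le\Big(\frac{e^2h}{l^2\Delta^2}\Big)^l=\Big(\frac{4e^2}{h\Delta^2}\Big)^l.
$$

Some realization has $D_h>0$ and $D_{h-l}/D_h\le\mathbb ED_{h-l}/\mathbb ED_h$. It is invertible, so its row indices are distinct, as are its column indices.

Let $\sigma_1\ge\dots\ge\sigma_h$ be its singular values. Since $D_t$ is the $t$-th elementary symmetric polynomial in the $\sigma_j^2$, the ratio $D_{h-l}/D_h$ is the $l$-th elementary symmetric polynomial in the $\sigma_j^{-2}$. It is at least $\prod_{j>l}\sigma_j^{-2}\ge\sigma_{l+1}^{-2l}$. Hence $\sigma_{l+1}^2\ge h\Delta^2/(4e^2)$. $\square$

## A.4 Proof of the Upper Bounds in Theorems 1 and 2

We first allow real-valued messages. The clients' summaries are independent and unbiased. So for every function $g$ and every record $z$,

$$
\mathbb E\Big(\sum_{z'}(A-P)(z')g(z')\Big)^2\le\frac1{mk}\sum_{z'}P(z')g(z')^2,\qquad
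\mathbb E\,F(z,P-Q)^2\le\frac{\Delta_k(F)^2}{mk}.\tag{6}
$$

By Jensen's inequality, the second bound remains true when $z$ is replaced by any random probability vector independent of $Q$.

**Pairwise statistics.** Condition on $Q$ in (2) and apply the first bound with $g(z)=F(z,P-Q)$. Then apply the second bound. Algorithm 1 has RMS error at most $\Delta_k(F)/(mk)$.

For one round, each client sends two independent summaries from Lemma 1. The server forms their averages $Q,Q'$ and outputs $F(Q',Q)$. The error is $F(P-Q',P)+F(Q',P-Q)$. By (6) and the symmetry of $F$, its RMS is at most $2\Delta_k(F)/\sqrt{mk}$.

**The KHSIC in two rounds.** Put $\Delta=\Delta_k(\kappa)\le1$, and choose $s_1$ with $\kappa_{\mathcal G}(s_1,s_1)=1$. The restriction of $\kappa$ to $\mathcal Y\times\{s_1\}$ is $\kappa_{\mathcal F}$, and repeating rows or columns does not increase the residual. So $\Delta_k(\kappa_{\mathcal F})\le\Delta$, and likewise $\Delta_k(\kappa_{\mathcal G})\le\Delta$.

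Estimate the three pairwise statistics in (1) as above. Clip the estimates of $\kappa_{\mathcal F}(P,P)$ and $\kappa_{\mathcal G}(P,P)$ to $[0,1]$. The error of their product is then at most the sum of their errors.

It remains to estimate $T(P,P,P)$. Let $Q_{\mathcal F},Q_{\mathcal G}$ be pooled summaries for the two kernels, independent of each other and of $A$. Put $u=P-Q_{\mathcal F}$ and $v=P-Q_{\mathcal G}$, and define

$$
\widehat T=T(P,Q_{\mathcal F},Q_{\mathcal G})+T(A,u,Q_{\mathcal G})+T(A,Q_{\mathcal F},v).
$$

Given the broadcast, $\widehat T$ is affine in $P$, so one number per client determines it. By trilinearity,

$$
T(P,P,P)-\widehat T=T(P-A,u,Q_{\mathcal G})+T(P-A,Q_{\mathcal F},v)+T(P,u,v).
$$

Both kernels are bounded by $1$, so (6) bounds the RMS of each of the first two terms by $\Delta/(mk)$. For fixed $z$, the variables $\kappa_{\mathcal F}(z,u)$ and $\kappa_{\mathcal G}(z,v)$ are independent. The third term therefore has RMS at most $\Delta^2/(mk)\le\Delta/(mk)$. The total RMS error for $\psi$ is at most $9\Delta/(mk)$.

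**The KHSIC in one round.** Use the one-round estimates for the pairwise terms. Let $Q$ be an independent pooled summary for $\kappa$, and estimate $T(P,P,P)$ by $T(Q,Q_{\mathcal F},Q_{\mathcal G})$. The error is

$$
T(P,P,v)+T(P,u,Q_{\mathcal G})+T(P-Q,Q_{\mathcal F},Q_{\mathcal G}).
$$

The last term equals $\kappa\big((Q_{\mathcal F})_y\otimes(Q_{\mathcal G})_s,\,P-Q\big)$. By (6), each of the three terms has RMS at most $\Delta/\sqrt{mk}$. The total RMS error for $\psi$ is at most $12\Delta/\sqrt{mk}$.

**Counting bits.** Take $k=Ck_2$ for two rounds and $k=Ck_1$ for one. Since the residuals are nonincreasing, the errors above are at most $\varepsilon/2$. Since they are at most $1$, we have $k=O(\varepsilon^{-2})$.

Each estimator is Lipschitz, with an absolute constant, in the $\ell_1$ norms of the summaries and in the averaged replies. Rounding all weights and replies to multiples of $\varepsilon/(Ck)$ thus adds error at most $\varepsilon/2$. Each client sends $O(k)$ records and numbers, for a total of $O(k\log(N/\varepsilon))$ bits.

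For Corollary 1, the first party sends $k$ samples from $p$, with empirical distribution $A$. The second sends a summary $Q$ of $q$. They then announce $f(p,Q)$ and $f(A,q)$. The estimate $f(p,Q)+f(A,q)-f(A,Q)$ has error $f(p-A,q-Q)$, whose RMS is at most $\Delta_k(f)/k$. Bits are counted in the same way. $\square$

## A.5 Proof of the Lower Bounds in Theorems 1 and 2

Split the clients into sets $I$ and $J$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. In the **signed problem** for a matrix $F$, each client $i\in I$ holds a vector $u_i$ on the rows, and each client $j\in J$ holds a vector $v_j$ on the columns. These vectors sum to zero and have $\ell_1$ norm at most $1$. The target is

$$
\Phi=F(\bar u,\bar v),\qquad \bar u=\frac1m\sum_{i\in I}u_i,\qquad\bar v=\frac1m\sum_{j\in J}v_j.
$$

**Lemma 4.** *Suppose that each client sends at most $r\ge1$ bits, and put $h=2r+2$. Every protocol for the signed problem has worst-case RMS error at least $c\Delta_h(F)/(mh)$. Every one-round protocol has worst-case RMS error at least $c\Delta_h(F)/\sqrt{mh}$.*

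*Proof.* Assume $\Delta_h(F)>0$. Take $M$ from Lemma 2, and put $\sigma=\sqrt h\,\Delta_h(F)/(2e)$.

**Embedding an inner product.** Let $H=\mathrm{Id}-\frac1h\mathbf 1\mathbf 1^\top$. The matrix $HMH-M$ has rank at most $2$, and $h/2+1=r+2$. So the top $r$ singular values $\gamma_1,\dots,\gamma_r$ of $HMH$ are at least $\sigma$. Their left and right singular vectors $\xi_t,\zeta_t$ sum to zero. For $a\in\mathbb R^r$, define

$$
Ua=\sum_{t\le r}\frac{\sigma}{\gamma_t}a_t\xi_t,\qquad Va=\sum_{t\le r}a_t\zeta_t.
$$

Then $V^\top V=\mathrm{Id}$, and for every $v$ on the columns of $M$ that sums to zero,

$$
F(Ua,v)=\sigma\langle a,V^\top v\rangle.\tag{7}
$$

If $a\in[-1,1]^r$, both $Ua$ and $Va$ have $\ell_1$ norm at most $\sqrt{hr}\le h$.

**What the transcript leaves unknown.** Let $a_1,\dots,a_m$ be independent and uniform on $[-1,1]^r$. Give the clients $u_i=Ua_i/h$ and $v_j=Va_j/h$. By (7),

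$$
\Phi=\frac{\sigma}{m^2h^2}\langle X,Y\rangle,\qquad X=\sum_{i\in I}a_i,\qquad Y=\sum_{j\in J}a_j.
$$

It suffices to bound the average squared error, so we may fix all coins of the protocol. Let $\Pi$ be its transcript. The inputs that produce a given transcript form a product set, so the $a_i$ remain independent given $\Pi$. Write $\Sigma_i=\operatorname{Cov}(a_i\mid\Pi)$.

Once the other inputs are fixed, $\Pi$ takes at most $2^r$ values. By the independence of the inputs, the mutual information satisfies

$$
\mathrm I(a_i;\Pi)\le \mathrm I(a_i;\Pi\mid a_{-i})\le r\ln2.
$$

The differential entropy of $a_i$ is $r\ln2$, so its conditional entropy given $\Pi$ is nonnegative. Gaussians maximize entropy for a given covariance, and therefore $\mathbb E\ln\det(2\pi e\,\Sigma_i)\ge0$.

Put $c_0=1/(2\pi e)$. The arithmetic–geometric mean inequality for eigenvalues, followed by Jensen's inequality, gives

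$$
\mathbb E\operatorname{tr}\Sigma_i\ge rc_0,\qquad
\mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)\ge r\,\mathbb E(\det\Sigma_i\det\Sigma_j)^{1/r}\ge rc_0^2.\tag{8}
$$

**Any number of rounds.** Independent vectors with means $x,y$ and covariances $S,S'$ have an inner product of variance $\operatorname{tr}(SS')+x^\top S'x+y^\top Sy$. Hence

$$
\mathbb E\operatorname{Var}\big(\langle X,Y\rangle\mid\Pi\big)\ge\sum_{i\in I,\,j\in J}\mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)\ge|I||J|\,rc_0^2.
$$

The output is a function of $\Pi$. Since $|I||J|\ge m^2/6$ and $r\ge h/4$, its RMS error is at least $c\sigma/(mh^{3/2})$. This is the first claim.

**One round.** Keep the inputs of the clients in $I$. Choose a column $y$ of $M$ uniformly and independently, and give every client in $J$ the vector $\frac12H\delta_y$. Since $V^\top H=V^\top$, equation (7) gives

$$
\Phi=\frac{\sigma|J|}{2m^2h}\langle X,V^\top\delta_y\rangle.
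$$

Now let $\Pi$ consist of the messages from $I$. These do not depend on $y$, the $a_i$ are independent given $\Pi$, and the first bound in (8) still holds. The output is a function of $(\Pi,y)$. Because $V^\top V=\mathrm{Id}$,

$$
\mathbb E\operatorname{Var}\big(\langle X,V^\top\delta_y\rangle\mid\Pi,y\big)=\frac1h\sum_{i\in I}\mathbb E\operatorname{tr}\Sigma_i\ge\frac{|I|\,rc_0}{h}.
$$

The RMS error is therefore at least $c\sigma/(h\sqrt m)$. This is the second claim. $\square$

**Reduction to a pairwise statistic.** Suppose that a protocol estimates $V_F$ with accuracy $\varepsilon$ using $B$ bits per client. Fix a record $z_0$. Given $u_i$, client $i$ forms

$$
W_i=|u_i|+(1-\|u_i\|_1)\,\delta_{z_0}.
$$

Both $W_i+u_i$ and $W_i-u_i$ are probability vectors. The clients in $J$ do the same with $v_j$.

For each $(\alpha,\beta)\in\{\pm1\}^2$, run the protocol on the inputs $W_i+\alpha u_i$ and $W_j+\beta v_j$. The four runs proceed in parallel. Their pooled distributions are $P^{\alpha\beta}=\bar W+\alpha\bar u+\beta\bar v$, where $\bar W$ does not depend on the signs. Thus

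$$
\sum_{\alpha,\beta}\alpha\beta\,V_F(P^{\alpha\beta})=8F(\bar u,\bar v).\tag{9}
$$

This solves the signed problem with accuracy $\varepsilon/2$, using $4B$ bits per client and the same number of rounds.

**Reduction to the KHSIC.** Take $F=\kappa$. Each client first applies the linear map

$$
\Lambda\delta_{(y,s)}=\tfrac14\big(\delta_{(y,s)}-\delta_{(y,s_0)}-\delta_{(y_0,s)}+\delta_{(y_0,s_0)}\big).
$$

This map does not increase the $\ell_1$ norm, and both marginals of $\Lambda u$ vanish. The kernels vanish at their anchors, so $\kappa(\Lambda u,\Lambda v)=\kappa(u,v)/16$.

Build the four instances from $\Lambda u_i$ and $\Lambda v_j$. All four pooled distributions have the same marginals, so the product measure in the first line of (1) does not depend on the signs. As in (9),

$$
\sum_{\alpha,\beta}\alpha\beta\,\psi(P^{\alpha\beta})=8\kappa(\Lambda\bar u,\Lambda\bar v)=\tfrac12\kappa(\bar u,\bar v).
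$$

This solves the signed problem with accuracy $8\varepsilon$, again using $4B$ bits per client.

**Conclusion.** Apply Lemma 4 with $r=4B$, so that $h\le10B$. In both settings, $\Delta_{10B}/(mB)\le C\varepsilon$. By monotonicity, $k=C'B$ satisfies $\Delta_k/(mk)\le\varepsilon$ for a sufficiently large absolute integer $C'$. Hence $k_2\le C'B$. For one round, $\Delta_{10B}/\sqrt{mB}\le C\varepsilon$ gives $k_1\le C'B$ in the same way.

For Corollary 1, take $m=2$, with $W_1$ supported on the rows of $f$ and $W_2$ on its columns. Then $\sum_{\alpha,\beta}\alpha\beta\,f(W_1+\alpha u_1,W_2+\beta v_2)=16\Phi$, and the same argument applies. $\square$

Each hard distribution is supported on $O(B)$ records. Rounding it to an empirical distribution of $O(B/\varepsilon)$ records changes the statistic by at most $\varepsilon$. The lower bounds therefore also hold for unweighted datasets of that size.

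## A.6 Proofs of Lemma 3 and Corollary 2

**Upper bound.** Project the features onto a subspace that attains $\rho_j$. This writes $\kappa=G+R$, where $\operatorname{rank}G\le j$ and $R$ is a Gram matrix of vectors of norm at most $\rho_j$.

For any $p,q$, the matrix $\operatorname{diag}(\sqrt p)\,R\operatorname{diag}(\sqrt q)$ is a product of two matrices of Frobenius norm at most $\rho_j$. Its singular values thus satisfy $\sum_t\tau_t\le\rho_j^2$. Consequently,

$$
\sum_{t>k}\tau_t^2\le\frac1k\Big(\sum_{t\le k}\tau_t\Big)\Big(\sum_{t>k}\tau_t\Big)\le\frac{\rho_j^4}{4k}.\tag{10}
$$

**Lower bound.** Put $h=4k$ and assume $\rho_h>0$. Choose $h$ records whose Gram matrix $\Gamma$ has the largest determinant. By maximality, each chosen feature is as far from the span of the other $h-1$ as any feature can be. This distance is at least $\rho_h$, so $(\Gamma^{-1})_{tt}\le\rho_h^{-2}$ for every $t$.

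It follows that $\operatorname{tr}\Gamma^{-1}\le h/\rho_h^2$, and that at least $2k$ eigenvalues of $\Gamma$ are at least $\rho_h^2/2$. Taking $p=q$ uniform on the chosen records gives

$$
\Delta_k(\kappa)^2\ge k\Big(\frac{\rho_h^2}{2h}\Big)^2=\frac{\rho_{4k}^4}{64k}.
$$

**Corollary 2.** If $k$ satisfies one of the width conditions, the upper bound with $j=k$ shows that $2k$ satisfies the corresponding condition of Definition 1. If $k$ satisfies a condition of Definition 1, the lower bound shows that $8k$ satisfies the corresponding width condition. The last assertion follows from $\rho_k\le1$. $\square$

## A.7 Proofs of Proposition 1 and Corollary 3

**Proposition 1.** Let $\theta=(\xi,\zeta)$ be drawn from the product of the two spectral measures. Define

$$
t_\theta(P)=\sum_{(y,s)}P(y,s)\big(e^{\mathrm i(\xi\cdot y+\zeta\cdot s)},\ e^{\mathrm i\xi\cdot y},\ e^{\mathrm i\zeta\cdot s}\big)\in\mathbb C^3,
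$$

and let $\psi_\theta(P)=|t_1-t_2t_3|^2$ at $t=t_\theta(P)$. By Bochner's theorem, $\mathbb E_\theta\psi_\theta$ equals the polynomial in the second line of (1).

Let $A$ be the pooled sample of Algorithm 1, and let $\mathcal Lg$ denote the first-order Taylor polynomial of $g$ at $A$. With shared independent frequencies $\theta_1,\dots,\theta_D$, the estimator is

$$
\widehat\psi=\mathcal L\psi(P)+\frac1D\sum_{j=1}^D\big(\psi_{\theta_j}(P)-\mathcal L\psi_{\theta_j}(P)\big).
$$

In the first round, client $i$ sends $A_i$ and the vectors $t_{\theta_j}(P_i)$. These determine the sum. In the second round it sends $\mathcal L\psi(P_i)$. Since $\mathcal L\psi$ is affine, these numbers average to $\mathcal L\psi(P)$. Computing the reply takes $O(mk)$ kernel evaluations per local record, after $O((mk)^2)$ evaluations on $A$.

Given $A$, the estimator is unbiased, with variance at most $\mathbb E_\theta\big(\psi_\theta(P)-\mathcal L\psi_\theta(P)\big)^2/D$. The polynomial $|t_1-t_2t_3|^2$ has bounded second derivatives on the unit polydisc, so

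$$
|\psi_\theta(P)-\mathcal L\psi_\theta(P)|\le C\|t_\theta(P)-t_\theta(A)\|^2.
$$

For fixed $\theta$, the vector $t_\theta(A)-t_\theta(P)$ is an average of $mk$ independent, centered and bounded vectors. Its fourth moment is at most $C/(mk)^2$. The mean squared error is therefore at most $C/((mk)^2D)$. $\square$

**Corollary 3.** Centering one of the two feature maps suffices to form the cross-covariance. Thus $\psi(P)=(\kappa_{\mathcal F}\tilde\kappa_{\mathcal G})(P,P)$. For $n$ pooled records $z_t=(f(x_t;\omega),s_t)$, differentiation gives

$$
\nabla_\omega\psi=\frac2n\sum_{t=1}^nF'(z_t,P)\,\nabla_\omega f(x_t;\omega).
$$

Define $g$ by replacing $P$ with a pooled summary $Q$ for $F'$. Once $Q$ is broadcast, each client can compute the terms for its own records. Unbiasedness follows from $\mathbb EQ=P$, and the variance bound follows from (6) and Minkowski's inequality.

For a Gaussian kernel, $F'(z,z')$ is an inner product of two bounded feature vectors, one depending on $z$ and the other on $z'$. The argument for (10) then gives $\Delta_k(F')=O(k^{-1/2})$. $\square$

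## A.8 The Residuals in Table 1

Continuous domains are replaced by grids whose spacing is a sufficiently high power of $\varepsilon$. For the kernels listed, this changes the statistics and the relevant widths negligibly. For binary $s$, the normalized product kernel is the normalized $\kappa_{\mathcal F}$ padded with zeros. Anchoring shifts the index of a width by at most one.

- **Hardest statistic.** Always $\Delta_k\le1$. A symmetric Hadamard matrix of order at least $2k$ has $\Delta_k^2\ge1/2$, as the uniform distributions show.
- **Gaussian kernel.** Points spaced a few bandwidths apart have a Gram matrix whose eigenvalues are all at least $1/2$. Using $Ck$ such points gives $\Delta_k\ge c/\sqrt k$. Lemma 3 gives the matching upper bound.
- **Cross-group AUC.** The matrix consists of two blocks, proportional to $\mathbb 1\{y>y'\}$ and its transpose. Cut the line into $O(k)$ intervals, each a single point or of mass at most $1/k$ under both distributions. A block-constant approximation has rank $O(k)$ and squared error $O(1/k)$. Conversely, every singular value of a triangular all-ones matrix is at least $1/2$, which gives $\Delta_k\ge c/\sqrt k$.
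- **Matérn kernels.** Up to a shift of index, $\rho_k$ is the $k$-th Gelfand number of the embedding of the Sobolev space $H^{\nu+d/2}([0,1]^d)$ into $L^\infty$. This is of order $k^{-\nu/d}$ (Vybíral, 2008). Lemma 3 gives $\Delta_k\asymp k^{-1/2-2\nu/d}$. The Laplace kernel on $[0,1]$ is the case $\nu=1/2$, $d=1$.
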